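# Privacy Profiles on Networks: Composition and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-convolution of two privacy profiles corresponds to the composition of their tradeoff functions, and it bounds the privacy loss along a chain of databases. We extend this correspondence to any finite network of databases with a profile on each edge. The resulting bound is attained at each value of $\epsilon$ separately, and we determine how nearly a single mechanism can attain it at all values at once. This can be done exactly, for every choice of profiles, if and only if the paths between the two databases being compared form a series-parallel graph. In general it can be done within a factor $16\log_2(32m)$, where $m$ is an effective diameter of the network, and this order is optimal. For a group of $m$ individuals with different profiles, the best group privacy bound is always attained by one mechanism if and only if $m\le2$, and the worst-case gap is $\Theta(\log m)$.

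## 1 Introduction

Differential privacy (DP, Dwork et al. (2006)) limits how much the output of a mechanism can change between neighboring databases. The limit can be recorded as a privacy profile (Balle et al. (2020)), which lists the pairs $(\epsilon,\delta)$ that the mechanism satisfies. It can also be recorded as a tradeoff function (Dong et al. (2022)), which lists the error probabilities available to an attacker.

Guarantees for neighbors imply guarantees for distant databases. Dong et al. (2022) obtain these by composing tradeoff functions. The main theorem of Glasserman's *Privacy Profiles under Tradeoff Composition* identifies the matching operation on profiles:
$$T_{\delta_1}\circ T_{\delta_2}=T_{\delta_1\bullet\delta_2}.\tag{1}$$
The T-convolution $\bullet$ is due to Tehranchi (2020). He proved the analogue of (1) for option prices and showed that a countermonotone coupling attains $\delta_1\bullet\delta_2$ at all strikes simultaneously.

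These results describe a single chain of databases. Two databases are usually joined by many chains, and the chains give different bounds when privacy requirements vary across edges, as in personalized DP (Jorgensen et al. (2015)). Because $\bullet$ is not commutative, a group of $m$ individuals already has up to $m!$ different bounds. Torkamani et al. (2022) show that path conditions characterize extendability for mechanisms with *binary* output under heterogeneous pure DP. A binary mechanism, however, can trace only a profile with at most three linear pieces.

We define the T-convolution $\Delta$ of a whole network, extend (1) to it, and ask whether $\Delta$ is the profile of an actual mechanism. The question matters for privacy accounting, which treats a profile as though a single pair of distributions attained it. Zhu et al. (2022) point out that a supremum of profiles need not be attained in this way.

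Our main result is a converse to the bound $\Delta$. On every network, every pair of distributions whose profile is below $\Delta$ by a logarithmic factor extends to a mechanism that meets all the edge constraints exactly. The factor does not depend on the shapes of the profiles or on the range of $\epsilon$. Simply mixing the mechanisms that are optimal at different values of $\epsilon$ does not give this, since infinitely many may be needed.

Several of our tools have precedents in other fields. The extension of (1) is an instance of the duality between flows and potentials (Rockafellar (1984)), and it is the easy part of the paper. The Wheatstone bridge is the obstruction here, as it is for electrical networks (Duffin (1965)) and for Braess's paradox (Milchtaich (2006)). Our sampling of a concave function at scales where two quantities both decay geometrically is borrowed from the theory of K-divisibility (Brudnyi & Krugljak (1991)).

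Our contributions are as follows.

- We extend (1) from chains to networks and obtain the best possible profile bound between any two databases (Theorem 1).
- We prove a converse with logarithmic loss on every network (Theorem 2), and we characterize the graphs on which there is never any loss (Theorem 3).
- We show that the logarithm is necessary for group privacy with individual profiles (Theorem 4) and for accounting over repeated releases (Theorem 5).

Section 2 fixes notation and Section 3 defines the T-convolution of a network. Section 4 proves the converse results, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries: Profiles, Tradeoff Functions, and Networks

All output spaces are standard Borel. The profile of a pair of probability measures is
$$\delta_{P,Q}(K)=\sup_A\{Q(A)-KP(A)\},\qquad K\ge0,$$
where $K$ plays the role of $e^\epsilon$. The profiles are exactly the convex decreasing functions $\delta:[0,\infty)\to[0,1]$ with $\delta(K)\ge\delta_0(K):=(1-K)^+$ (Zhu et al. (2022)).

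Exchanging $P$ and $Q$ replaces $\delta$ with $\hat\delta(K)=1-K+K\delta(1/K)$. Following Glasserman, we call a profile *symmetric* if $\hat\delta=\delta$, and *regular* if it comes from mutually absolutely continuous measures.

The tradeoff function of $\delta$ is $T_\delta(\alpha)=1+\sup_{K\ge0}\{(\alpha-1)K-\delta(K)\}$. We mostly use its reflection $R_\delta(x)=1-T_\delta(1-x)$, the power function. It maps $[0,1]$ into itself, is continuous, concave and increasing, and satisfies $R_\delta(x)\ge x$. Convex conjugacy gives
$$R_\delta(x)=\inf_{K\ge0}\{\delta(K)+Kx\},\qquad \delta(K)=\max_{0\le x\le1}\{R_\delta(x)-Kx\}.\tag{2}$$
The T-convolution is
$$\delta_1\bullet\delta_2(K)=\inf_{\eta\ge0}\{\delta_1(\eta)+\eta\,\delta_2(K/\eta)\},\tag{3}$$
with $0\cdot\delta(K/0)=0$. Identity (1) says that $R_{\delta_1\bullet\delta_2}=R_{\delta_1}\circ R_{\delta_2}$.

**Definition 1.** A *network* is a finite connected graph with vertex set $V$ (the databases), two distinct terminals $s,t\in V$, and a profile on each arc. Parallel edges are allowed. Each edge consists of two opposite arcs $e=(u,v)$ and $\bar e=(v,u)$, and we require $\delta_{\bar e}=\hat\delta_e$. A mechanism $(P_v)_{v\in V}$ is *admissible* if $\delta_{P_u,P_v}\le\delta_e$ for every arc $e=(u,v)$.

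Write $R_e$ and $T_e$ for the functions associated with $\delta_e$. Paths may repeat vertices unless they are called simple. For a path $\pi=(e_1,\dots,e_r)$, put $R_\pi=R_{e_r}\circ\cdots\circ R_{e_1}$, and define $T_\pi$ in the same way. Let
$$\mathcal C=\{p\in[0,1]^V:\ p_v-Kp_u\le\delta_e(K)\text{ for all arcs }e=(u,v)\text{ and all }K\ge0\}.$$
A mechanism is admissible if and only if $(P_v(A))_{v\in V}\in\mathcal C$ for every event $A$.

**Lemma 1.** *The set $\mathcal C$ is compact and convex and contains $\mathbf 0$ and $\mathbf 1$. It is closed under coordinatewise maxima and minima and under $p\mapsto\mathbf 1-p$.*

*Proof.* The first sentence is immediate. By (2), the constraints can be written as $p_v\le R_e(p_u)$ with $R_e$ increasing, which gives closure under maxima and minima. For $p\in\mathcal C$ and $K>0$,
$$(1-p_v)-K(1-p_u)=1-K+K(p_u-p_v/K)\le1-K+K\delta_{\bar e}(1/K)=\delta_e(K).\qquad\square$$

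Each $p\in\mathcal C$ therefore defines an admissible mechanism with binary output.

## 3 The T-Convolution of a Network

**Definition 2.** A *$K$-flow* assigns numbers $a_e,b_e\ge0$ to the arcs that lie on simple paths from $s$ to $t$, subject to
$$\sum_{e\text{ into }v}a_e-\sum_{e\text{ out of }v}b_e=\mathbf 1\{v=t\}-K\,\mathbf 1\{v=s\},\qquad v\in V.$$
The *T-convolution of the network* is
$$\Delta(K)=\inf\Big\{\sum_e a_e\,\delta_e(b_e/a_e):\ (a,b)\text{ is a }K\text{-flow}\Big\}.$$

On a chain of two edges a flow has one free parameter, and the definition becomes (3). The next theorem then reduces to (1), which we use in its proof.

**Theorem 1.** *For every network, $\Delta$ is a privacy profile, and*
$$T_\Delta=\max_\pi T_\pi,\qquad \Delta(K)=\max_{p\in\mathcal C}\{p_t-Kp_s\},\tag{4}$$
*where $\pi$ ranges over the simple paths from $s$ to $t$. Hence $\Delta(K)$ is the maximum of $\delta_{P_s,P_t}(K)$ over admissible mechanisms.*

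*Proof.* For any $p\in\mathcal C$ and any $K$-flow,
$$p_t-Kp_s=\sum_{e=(u,v)}(a_ep_v-b_ep_u)\le\sum_ea_e\delta_e(b_e/a_e).\tag{5}$$
Taking $p=\mathbf 0$ and $p=\mathbf 1$ shows that $\Delta\ge\delta_0$. Minimizing over flows supported on a simple path $\pi=(e_1,\dots,e_r)$ gives $\Delta\le\delta_{e_r}\bullet\cdots\bullet\delta_{e_1}\le1$.

The function $a\delta(b/a)=\max_x\{aR_\delta(x)-bx\}$ is jointly convex in $(a,b)$, so $\Delta$ is convex. A bounded convex function on $[0,\infty)$ is decreasing. Thus $\Delta$ is a profile, and (1) gives $R_\Delta\le R:=\min_\pi R_\pi$.

Fix $x\in[0,1]$, and let $p_v$ be the minimum of $R_\pi(x)$ over paths from $s$ to $v$, including the empty path if $v=s$. Deleting a cycle cannot increase $R_\pi(x)$, so a simple path attains the minimum. Then $p\in\mathcal C$, $p_s=x$ and $p_t=R(x)$. By (2) and (5),
$$\Delta(K)\le\max_x\{R(x)-Kx\}\le\max_{p\in\mathcal C}\{p_t-Kp_s\}\le\Delta(K).$$
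Equality holds throughout, and (2) then gives $R\le R_\Delta$. $\square$

**Example:** (Two individuals). Suppose one individual requires $(\epsilon,0)$-DP and another requires $(0,d)$-DP, with $\epsilon>0$ and $0<d<1$. Their power functions are $R_1(x)=\min\{e^\epsilon x,\,1-e^{-\epsilon}(1-x)\}$ and $R_2(x)=\min\{1,x+d\}$. The two records can be changed in either order, so
$$R_\Delta(x)=\min\{R_1(R_2(x)),R_2(R_1(x))\}=\min\{1,\ e^\epsilon x+d,\ 1-e^{-\epsilon}(1-x-d)\}.$$
The pair is protected at exactly the level $(\epsilon,d)$. Neither T-convolution gives this. We have $R_1(R_2(0))>d$, so $\delta_1\bullet\delta_2\ne\Delta$, and exchanging $s$ and $t$ shows that $\delta_2\bullet\delta_1\neq\Delta$.

## 4 Attaining the T-Convolution

### 4.1 Exactness

The maximizing mechanism in Theorem 1 depends on $K$. To compare a single mechanism with the whole curve, we measure profiles by their excess over $\delta_0$. For $\gamma\ge1$, define the profile
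$$\Delta_\gamma=\delta_0+(\Delta-\delta_0)/\gamma.$$
In the usual range $K\ge1$, this is simply $\Delta(K)/\gamma$.

**Definition 3.** A network is *$\gamma$-exact* if, for every pair $(P,Q)$ with $\delta_{P,Q}\le\Delta_\gamma$, there is an admissible mechanism with $P_s=P$ and $P_t=Q$. It is *exact* if it is 1-exact.

**Lemma 2.** *A network is $\gamma$-exact if and only if some admissible mechanism has $\delta_{P_s,P_t}\ge\Delta_\gamma$.*

*Proof.* For necessity, take a pair with profile $\Delta_\gamma$. For sufficiency, Blackwell's theorem (Appendix A) gives a kernel that maps $(P_s,P_t)$ to $(P,Q)$. Applying this kernel at every vertex preserves admissibility. $\square$

### 4.2 A Converse for Every Network

**Definition 4.** The *effective diameter* of a network is the least $m$ with the following property. For every path $\pi$ there is a path with the same endpoints and at most $m$ arcs whose list of profiles is a subsequence of the list of profiles along $\pi$.

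Deleting cycles shows that the effective diameter is less than $|V|$. It can be far smaller. A group of $m$ individuals has $2^m$ databases but effective diameter $m$ (Section 5.1).

**Theorem 2.** *Every network of effective diameter at most $m$ is $16\log_2(32m)$-exact.*

The proof uses three lemmas, proved in Appendix B. The first selects a sparse sequence of binary mechanisms whose shapes change in a controlled way. Inequalities between vectors are coordinatewise.

**Lemma 3.** *There is a finite or infinite sequence $p^j=\beta_jz^j\in\mathcal C$, $j=0,1,\dots$, with $p^0=\mathbf 1$, $\beta_j>0$ and $z^j_t=1$, that has the following properties. Put $K_j=1/z^j_s\in[1,\infty]$. Put $d_j=\Delta(K_j)$ if $K_j<\infty$, and $d_j=0$ otherwise. Then $j$ is the last index if and only if $d_j=0$. If $d_j>0$, then*

*(a) $p^{j+1}_t-K_jp^{j+1}_s=d_j/2$, and in particular $K_{j+1}>K_j$;*

*(b) $d_j\le\beta_j$, $\ \beta_{j+1}\le\beta_j/2$, and $d_{j+1}\le d_j/2$;*

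*(c) $(K_j/K_{j+1})\,z^j\le z^{j+1}\le z^j$.*

The second lemma modifies a binary mechanism so that it makes no use of an edge whose allowance is negligible.

**Lemma 4.** *For $p\in\mathcal C$ and $0\le\theta<1/m$, there is a vector $q$ with $(1-m\theta)p\le q\le p$ such that $q_v\le\max\{q_u,(1-\theta)R_e(q_u)\}$ for every arc $e=(u,v)$.*

For $j\ge1$, let $q^j$ be the result of applying Lemma 4 to $p^j$ with $\theta_j=d_j/(4m\beta_j)$. The third lemma says that these vectors together use each edge only logarithmically many times over, while retaining a constant fraction of $\Delta$.

**Lemma 5.** *Let $\Lambda=2\log_2m+9$. For every $K\ge1$ and every arc $e=(u,v)$,*
$$\sum_{j\ge1}(q^j_v-Kq^j_u)^+\le\Lambda\,\delta_e(K),\tag{6}$$
$$\sum_{j\ge1}(q^j_t-Kq^j_s)^+\ge\Delta(K)/4.\tag{7}$$

*Proof of Theorem 2.* Let $\lambda=1/(\Lambda+1)$. Lemma 3 gives $\sum_{j\ge1}q^j_v\le\sum_{j\ge1}\beta_j\le1$. We may therefore define a mechanism by setting $P_v(\{j\})=\lambda q^j_v$ for $j\ge1$ and placing the remaining mass on the output $0$.

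Let $A$ be an event with $0\notin A$, and put $p_v=P_v(A)\le\lambda$. For $K\ge1$, (6) gives $p_v-Kp_u\le\lambda\Lambda\delta_e(K)\le\delta_e(K)$. For $K<1$,
$$p_v-Kp_u=K(p_v-p_u)+(1-K)p_v\le\lambda\Lambda\delta_e(1)+\lambda(1-K)\le\delta_e(K).$$
So $p\in\mathcal C$. Lemma 1 covers the complementary events, and the mechanism is admissible. By (7), $\delta_{P_s,P_t}\ge\lambda\Delta/4$ on $[1,\infty)$.

Now exchange the terminals. By (4) and Lemma 1, this replaces $\Delta$ with $\hat\Delta$. The same construction gives an admissible mechanism with $\delta_{P'_t,P'_s}\ge\lambda\hat\Delta/4$ on $[1,\infty)$. Every profile satisfies $(\delta-\delta_0)(K)=K\,(\hat\delta-\delta_0)(1/K)$ for $K>0$. Hence $\delta_{P'_s,P'_t}-\delta_0\ge\lambda(\Delta-\delta_0)/4$ on $[0,1]$.

Finally, choose between the two mechanisms with a fair coin, and release both the coin and the output. This averages the profiles of every pair of databases. The result is admissible, and its terminal profile is at least $\Delta_\gamma$ with $\gamma=8/\lambda=16\log_2(32m)$. Lemma 2 completes the proof. $\square$

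An $f$-divergence depends on a pair of measures only through its profile $\delta$, so we may write it as $D_f(\delta)$.

**Corollary 1.** *On a $\gamma$-exact network, one admissible mechanism has $D_f(\delta_{P_s,P_t})\ge D_f(\Delta)/\gamma$ for all $f$-divergences simultaneously. Every admissible mechanism has $D_f(\delta_{P_s,P_t})\le D_f(\Delta)$.*

*Proof.* Take a pair with profile $\Delta$ and replace its output by an erasure symbol with probability $1-1/\gamma$. The new pair has profile $\Delta_\gamma$ and divergence $D_f(\Delta)/\gamma$. The second claim follows from Theorem 1, Blackwell's theorem and data processing. $\square$

### 4.3 Series-Parallel Networks

On a chain nothing is lost. The next lemma combines the attainment of $\delta_1\bullet\delta_2$, observed by Tehranchi (2020), with Blackwell's theorem. We include a short proof.

**Lemma 6.** *If $\delta_{P,Q}\le\delta_1\bullet\delta_2$, there is a probability measure $W$ on the same space with $\delta_{P,W}\le\delta_2$ and $\delta_{W,Q}\le\delta_1$.*

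*Proof.* Let $U$ be uniform on $[0,1]$. For a power function $R=R_\delta$, let $\mu_R$ have distribution function $R$ on $[0,1]$. By concavity and (2), the pair $(U,\mu_R)$ has profile $R(0)+\int_0^1(R'-K)^+dx=\delta(K)$.

Write $R_i=R_{\delta_i}$. The map $y\mapsto\min\{x:R_2(x)\ge y\}$ sends $(U,\mu_{R_1})$ to $(\mu_{R_2},\mu_{R_1\circ R_2})$, so the latter pair has profile at most $\delta_1$. Thus $(U,\mu_{R_2},\mu_{R_1\circ R_2})$ is admissible on the chain with profiles $\delta_2,\delta_1$. Its terminal profile is $\delta_1\bullet\delta_2$, and Lemma 2 applies. $\square$

**Example:** (Wheatstone bridge). Take four databases $s,u,v,t$. Require $(\log2,0)$-DP on $su$ and $vt$, $(0,2/16)$-DP on $sv$ and $ut$, and $(0,1/16)$-DP on $uv$.

By item (iii) of Appendix A, the vectors $(p_s,p_u,p_v,p_t)=(3,6,5,8)/16$ and $(0,0,1,2)/16$ lie in $\mathcal C$. So $\Delta(1)\ge5/16$ and $\Delta(4)\ge2/16$, and
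$$\Delta(1)+\tfrac12\Delta(4)\ge6/16.$$

Now take an admissible mechanism with terminal profile $\delta$ and densities $f_s,f_t$. Let $A=\{f_t>4f_s\}$ and $B=\{f_t>f_s\}$, so that $A\subseteq B$. The paths $suvt$ and $svut$ give
$$\delta(4)\le2P_v(A)-2P_u(A),\qquad\delta(1)\le4/16+P_u(B)-P_v(B).$$
Therefore
$$\delta(1)+\tfrac12\delta(4)\le4/16+P_u(B\setminus A)-P_v(B\setminus A)\le5/16.$$
The bridge is not exact, because the two values of $K$ compete for the edge $uv$.

The *core* of a graph with terminals $s,t$ is the union of its simple paths from $s$ to $t$. A two-terminal graph is *series-parallel* if it can be built from single edges by series and parallel connections.

**Theorem 3.** *A two-terminal graph is exact for every assignment of profiles if and only if its core is series-parallel. If the core is not series-parallel, exactness fails for an assignment of one $(\epsilon,\delta)$-DP constraint to each edge.*

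**Example:** (Identical profiles). Suppose every edge of an arbitrary graph carries the same symmetric profile $\delta$, and let $r$ be the distance from $s$ to $t$. Then $\Delta=\delta^{\bullet r}$. Theorem 3 gives a mechanism $Q_0,\dots,Q_r$ that attains $\Delta$ on a chain. Setting $P_v=Q_{\min\{\mathrm{dist}(s,v),r\}}$ attains it on the graph. The network is exact.

## 5 Group Privacy and Lower Bounds

### 5.1 Groups with Individual Profiles

Suppose individual $i$ requires the symmetric profile $\delta_i$ whenever record $i$ changes, and suppose $s$ and $t$ differ in records $1,\dots,m$. The *group network* has a vertex for each set $S\subseteq\{1,\dots,m\}$ of changed records. Its terminals are $s=\emptyset$ and $t=\{1,\dots,m\}$, and each edge in direction $i$ carries $\delta_i$.

Other databases add no constraints. A mechanism on the group network extends to all databases through the map $x\mapsto\{i\le m:x_i=t_i\}$.

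**Theorem 4.** *For a group of $m$ individuals,*
$$T_\Delta=\max_\sigma\ T_{\delta_{\sigma(m)}}\circ\cdots\circ T_{\delta_{\sigma(1)}},$$
*where $\sigma$ ranges over permutations. Moreover:*

*(i) If $m\le2$, the group network is exact.*

*(ii) For every $m$, it is $16\log_2(32m)$-exact.*

*(iii) For every $m\ge3$, there are regular symmetric profiles for which $\gamma$-exactness requires*
$$\gamma\ge\max\Big\{\frac87,\ \frac{\lfloor\log_2(m+1)\rfloor}{25}\Big\}.$$

To prove (iii), we nest bridges so that about $\log_2m$ values of $K$ compete for the same edges. A difficulty is that all edges in one direction must carry the same profile. We handle it by arranging that different edges use that profile at widely separated scales (Lemma 7 in Appendix C).

### 5.2 Repeated Releases

The profiles in Theorem 4(iii) involve large values of $\epsilon$. On general networks the logarithm also appears when every edge has small privacy parameters. It can then be seen in the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

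**Theorem 5.** *Let $k\ge1$ and $d=9^{-k}/6$. There is a network with $3^k+1$ vertices, in which each edge requires either $(0,d)$-DP or $(\epsilon,0)$-DP for some $\epsilon\le1/9$, with the following properties. Every admissible mechanism has $H^2(P_s,P_t)\le20d$. Every pair with profile $\Delta$ has $H^2\ge(k+1)d/36$.*

The number of independent releases needed to distinguish two distributions is of order $1/H^2$. On a network of $n$ databases, an accountant that uses the best possible profile $\Delta$ can therefore underestimate this number by a factor of order $\log n$, even for the most revealing admissible mechanism. By Theorem 2 and Corollary 1, the factor for that mechanism is never of larger order.

## 6 Concluding Remarks

The correspondence between T-convolution and tradeoff composition holds on every network and gives the best profile bound between two databases. On series-parallel networks, this bound describes exactly which pairs of output distributions are possible. On other networks it does so up to a logarithmic factor, which cannot be removed even for groups of individuals.

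We have not optimized constants. We also do not know whether the gap for group networks stays bounded when every individual requires pure DP and the sum of their $\epsilon$ parameters is bounded.

## References

B. Balle, G. Barthe, and M. Gaboardi. Privacy profiles and amplification by subsampling. *Journal of Privacy and Confidentiality*, 10(1), 2020.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84, 2022.

R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10, 1965.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 2006.

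P. Glasserman. Privacy profiles under tradeoff composition. https://openreview.net/forum?id=gRvKjXWacu.

Z. Jorgensen, T. Yu, and G. Cormode. Conservative or liberal? Personalized differential privacy. *ICDE*, 2015.

I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57, 2006.

R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

M. R. Tehranchi. A Black–Scholes inequality: applications and generalisations. *Finance and Stochastics*, 24, 2020.

S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard. Heterogeneous differential privacy via graphs. arXiv:2203.15429, 2022.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A Background Results

(i) For pairs on standard Borel spaces, $\delta_{P',Q'}\le\delta_{P,Q}$ if and only if a Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. This is the theorem of Blackwell (1953), in the form of Theorem 2 of Dong et al. (2022), combined with (2).

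(ii) If $P$ and $Q$ have densities $f$ and $g$ with respect to a common measure, then $\delta_{P,Q}(K)=\int(g-Kf)^+$.

(iii) Suppose $0\le x\le y\le1/2$, $K\ge1$, $d\ge0$, and $y\le Kx+d$. Then the Bernoulli distributions with means $x$ and $y$ satisfy $(\log K,d)$-DP in both directions. The only inequality that needs checking is $1-x\le K(1-y)+d$. It holds because $y-x\le(K-1)x+d\le(K-1)(1-y)+d$.

(iv) Each connected component of the graph formed by the edges outside the core contains exactly one core vertex. This is because the core, together with an added edge $st$, is the block of the enlarged graph that contains the added edge.

(v) If the core is not series-parallel, a Wheatstone bridge is embedded in it (Duffin (1965); Milchtaich (2006)). In particular, there are disjoint connected vertex sets $V_s\ni s$, $V_u$, $V_v$, $V_t\ni t$, with an edge joining each of the pairs $V_sV_u$, $V_sV_v$, $V_uV_v$, $V_uV_t$ and $V_vV_t$.

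## B Omitted Proofs from Section 4

*Proof of Lemma 3.* We first choose the values at the terminals. The set $Z=\{(p_s,p_t):p\in\mathcal C\}$ is compact and convex and contains the origin. Start from $(\alpha_0,\beta_0)=(1,1)$. Given $(\alpha_j,\beta_j)$, put $K_j=\beta_j/\alpha_j$, define $d_j$ as in the statement, and stop if $d_j=0$.

Otherwise, let $(\alpha_{j+1},\beta_{j+1})$ be the point of $Z$ with the smallest first coordinate on the line
$$\beta-K_j\alpha=d_j/2.$$
The line meets $Z$, because it contains one half of any maximizer of $\beta-K_j\alpha$ over $Z$. This gives (a).

Suppose that $K_{j+1}<\infty$ and that $(\alpha,\beta)\in Z$ satisfies $\beta>K_{j+1}\alpha$. Along the line, the ratio of the second coordinate to the first strictly decreases as the first increases. The ray through $(\alpha,\beta)$ therefore meets the line at a point $c(\alpha,\beta)$ strictly to the left of and below $(\alpha_{j+1},\beta_{j+1})$. That point is not in $Z$, so $c>1$. Consequently,
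$$\beta-K_{j+1}\alpha\le\beta-K_j\alpha<d_j/2\qquad\text{and}\qquad\beta<\beta_{j+1}.$$

The first inequality gives $d_{j+1}\le d_j/2$. The second shows that, whenever $d_j>0$, a maximizer $(\alpha,\beta)$ of $\beta-K_j\alpha$ has $\beta\le\beta_j$. (For $j=0$ this is trivial.) Hence $d_j\le\beta_j$. Comparing $(\alpha_{j+1},\beta_{j+1})$ with one half of that maximizer gives $\beta_{j+1}\le\beta_j/2$. This proves (b).

We now choose the vectors inductively. Given $p^j=\beta_jz^j$, take $p\in\mathcal C$ with $(p_s,p_t)=(\alpha_{j+1},\beta_{j+1})$, and set
$$p^{j+1}=\max\big\{\min\{p,\ \beta_{j+1}z^j\},\ (K_j/K_{j+1})\beta_{j+1}z^j\big\}.$$
Both multiples of $z^j$ lie on the segment from $\mathbf 0$ to $p^j$, so $p^{j+1}\in\mathcal C$ by Lemma 1. The values at $s$ and $t$ are still $\alpha_{j+1}$ and $\beta_{j+1}$, and (c) holds by construction. $\square$

*Proof of Lemma 4.* Let $\tilde R_e(x)=\max\{x,(1-\theta)R_e(x)\}$, and let $\tilde R_\pi$ be the composition of these maps along $\pi$. Define $q_v$ as the minimum of $\tilde R_\pi(p_w)$ over all vertices $w$ and all paths $\pi$ from $w$ to $v$.

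Each $\tilde R_e$ is increasing and at least the identity, so passing to a subsequence cannot increase a composition. By Definition 4, the minimum is attained on a path with at most $m$ arcs. The empty path gives $q\le p$. Appending $e=(u,v)$ to a minimizing path for $u$ gives $q_v\le\tilde R_e(q_u)$.

For $c\in[0,1]$, concavity and $R_e(0)\ge0$ give
$$\tilde R_e(cp_u)\ge(1-\theta)cR_e(p_u)\ge(1-\theta)cp_v.$$
Iterating along a minimizing path gives $q_v\ge(1-\theta)^mp_v\ge(1-m\theta)p_v$. $\square$

*Proof of Lemma 5.* Note that $m\theta_i=d_i/(4\beta_i)\le1/4$ for every $i$.

*Proof of (6).* Fix $e=(u,v)$ and $K\ge1$. Write $D=\delta_e(K)$ and $\xi_i=(q^i_v-Kq^i_u)^+$. If $\xi_i>0$, then $q^i_v>q^i_u$, so Lemma 4 and (2) give
$$q^i_v\le(1-\theta_i)(D+Kq^i_u)\le(1-\theta_i)(D+q^i_v).$$
It follows that $\xi_i\le D$ for all $i$, and that $\theta_iq^i_v\le D$ whenever $\xi_i>0$.

Let $j$ be the first index with $\xi_j>0$. If there is none, we are done. Since $q^j_v\ge\frac34\beta_jz^j_v$, the inequality $\theta_jq^j_v\le D$ implies
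$$d_jz^j_v\le\tfrac{16}{3}\,mD.\tag{8}$$

Consider an index $i=j+h$ with $h\ge1$, and put $\rho=(1-m\theta_i)K_j/K_i\in[0,1]$. By Lemmas 3(c) and 4, $q^i_v\le\beta_iz^j_v$ and $q^i_u\ge\rho\beta_iz^j_u$. Since $p^j\in\mathcal C$,
$$q^i_v-Kq^i_u\le\rho\beta_i(z^j_v-Kz^j_u)+(1-\rho)\beta_iz^j_v\le2^{-h}D+(1-\rho)\beta_iz^j_v.\tag{9}$$

By Lemma 3(a), $1-K_l/K_{l+1}=d_l/(2\beta_{l+1})$. We use the inequality $1-\prod x_l\le\sum(1-x_l)$ for $x_l\in[0,1]$, followed by Lemma 3(b), to get
$$(1-\rho)\beta_i\le\frac{d_i}{4}+\sum_{l=j}^{i-1}\frac{\beta_id_l}{2\beta_{l+1}}\le\Big(h+\frac14\Big)2^{-h}d_j.$$
Combining this with (8) and (9) gives
$$\xi_{j+h}\le\Big(1+\tfrac{16}{3}m\big(h+\tfrac14\big)\Big)2^{-h}D\le8mh\,2^{-h}D.$$

Let $N=\lceil2\log_2m\rceil+7$, so that $2^N\ge128m^2$ and $N+1\le8m$. Bound the terms with $0\le h<N$ by $D$, and the remaining terms by the last display. Then
$$\sum_i\xi_i\le ND+16m(N+1)2^{-N}D\le(N+1)D\le\Lambda D.$$

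*Proof of (7).* We may assume $\Delta(K)>0$. Since $K_0=1$ and the $d_j$ either reach zero or tend to zero, there is a $j$ with $K_j\le K<K_{j+1}$. Let $\ell(x)=p^{j+1}_t-xp^{j+1}_s$, so that $\ell(K)\ge0$. We claim that
$$\Delta(K)\le2\ell(K)+d_{j+1}.$$
If $K_{j+1}<\infty$, this inequality holds at $K_j$ and at $K_{j+1}$, and it holds in between by convexity. If $K_{j+1}=\infty$, then $2\ell\equiv d_j\ge\Delta(K)$.

For every $i$ we have $q^i_t-Kq^i_s\ge p^i_t-Kp^i_s-d_i/4$. For $i\ge j+2$, Lemma 3(a) gives $p^i_t-Kp^i_s\ge d_{i-1}/2$. Every index with $d_i>0$ has a successor, so
$$\sum_{i>j}(q^i_t-Kq^i_s)\ge\ell(K)+\sum_{i>j}\Big(\frac{d_i}2-\frac{d_i}4\Big)\ge\ell(K)+\frac{d_{j+1}}4\ge\frac{\Delta(K)}4.\qquad\square$$

*Proof of Theorem 3.* The profile $\Delta$ depends only on the core. By item (iv) of Appendix A, a mechanism on the core extends to the whole graph by making it constant on each attached component. For sufficiency we may therefore use induction on the construction of the core. A single edge is exact.

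Suppose the core joins an exact network from $s$ to $w$, with T-convolution $\Delta''$, in series with an exact network from $w$ to $t$, with T-convolution $\Delta'$. By (4), monotonicity and (1), $\Delta=\Delta'\bullet\Delta''$. Given $\delta_{P,Q}\le\Delta$, Lemma 6 supplies a measure $W$ at $w$. We then extend $(P,W)$ and $(W,Q)$ to the two parts.

For a parallel connection, (4) shows that $\Delta$ is at most the T-convolution of each part. We extend $(P,Q)$ to the two parts separately.

For necessity, take the four sets in item (v) of Appendix A. Require $(0,0)$-DP on every edge inside one of these sets. Put the constraints of the bridge example on five edges joining the sets, and put the vacuous constraint $(0,1)$-DP on all other edges. The admissible terminal pairs are then exactly those of the bridge. By Theorem 1 the two networks have the same $\Delta$, and neither is exact. $\square$

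## C Omitted Proofs from Section 5

The following lemma realizes any acyclic system of one-sided linear constraints inside a group network.

**Lemma 7.** *Let $E$ be a set of pairs $e=(a,b)$ of integers with $0\le a<b\le m$, each carrying numbers $\kappa_e\ge1$ and $c_e\ge0$. Let $Y\subset(0,\infty)^{m+1}$ be a finite set of vectors that satisfy $y_b\le\kappa_ey_a+c_e$ for all $e=(a,b)\in E$. Let $\eta>0$.*

*There are regular symmetric profiles $\delta_1,\dots,\delta_m$ with the following property. If the group network is $\gamma$-exact, then there are nonnegative integrable functions $f_0,\dots,f_m$ on a common measure space such that*
$$\int(f_b-\kappa_ef_a)^+\le c_e+\eta\qquad\text{for all }e=(a,b)\in E,\tag{10}$$
$$\int(f_m-Lf_0)^+\ge(y_m-Ly_0)/\gamma\qquad\text{for all }y\in Y,\ L\ge1.\tag{11}$$

*Proof.* *Routes.* Let $S_a=\{1,\dots,a\}$. For $e=(a,b)\in E$, form a route from $S_a$ to $S_b$ by adding the individuals $b,b-1,\dots,a+1$ in that order. An interior vertex of this route is not of the form $S_c$, and it determines $a$ and $b$. Distinct routes therefore share no arcs or interior vertices.

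Label the first arc of the route with $(\kappa,c)=(\kappa_e,c_e+\eta/m)$, and label its other arcs with $(1,\eta/m)$. Extend each $y\in Y$ to all vertices by giving it the value $y_a$ at $S_a$, the value $y_b$ at interior vertices of the route for $(a,b)$, and the value 1 elsewhere. Every labeled arc $(u,v)$ then satisfies $y_v\le\kappa y_u+c$.

*Profiles.* Let $\tau_i=2^{-2^i}$ and $\tau_S=\prod_{i\in S}\tau_i$. The numbers $\tau_S$ are distinct. Put $w_S=x^{\tau_S}$, with $x\in(0,1)$ chosen below.

Individual $i$ requires $(\log(\kappa w_v/w_u),\,cw_v)$-DP for each labeled arc $(u,v)$ that adds $i$. The individual also requires $(\epsilon,0)$-DP, with $\epsilon$ chosen after $x$. Let $\delta_i$ be the profile whose power function is the minimum of the power functions of these requirements. It is symmetric because each requirement is symmetric, and it is regular because of the last requirement.

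We claim that $p=(w_Sy_S)_S\in\mathcal C$ for every $y\in Y$, if $x$ is small and $\epsilon$ is large. Consider an edge from $S$ to $S'=S\cup\{i\}$. For small $x$ we have $0<p_S<p_{S'}\le1/2$. By item (iii) of Appendix A, the pure DP requirement holds for large $\epsilon$, and it remains to verify
$$p_{S'}\le\kappa(w_v/w_u)\,p_S+cw_v$$
for each labeled arc $(u,v)$ that adds $i$. There are three cases.

- If $S=u$, this is the inequality $y_v\le\kappa y_u+c$.
- If $\tau_S>\tau_u$, then $w_{S'}/w_v\to0$ as $x\to0$, so $p_{S'}\le cw_v$ for small $x$.
- If $\tau_S<\tau_u$, then $(w_{S'}/w_S)/(w_v/w_u)=x^{(1-\tau_i)(\tau_u-\tau_S)}\to0$, so $p_{S'}\le\kappa(w_v/w_u)p_S$ for small $x$.

There are finitely many conditions, so the claim follows. By (4), $\Delta(Lw_t/w_s)\ge w_t(y_m-Ly_0)$.

*Densities.* Suppose the network is $\gamma$-exact. Take an admissible mechanism with terminal profile $\Delta_\gamma$ and a dominating measure $\mu$. Put $f_S=w_S^{-1}\,dP_S/d\mu$ and $f_a=f_{S_a}$.

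Each labeled arc satisfies $\int(f_v-\kappa f_u)^+d\mu\le c$. Adding these inequalities along a route gives (10). Since $Lw_t/w_s\ge1$, we also have
$$w_t\int(f_m-Lf_0)^+d\mu=\Delta(Lw_t/w_s)/\gamma,$$
which gives (11). $\square$

*Proof of Theorem 4.* A path from $S$ to $S'$ changes each coordinate in which $S$ and $S'$ differ at least once. Keeping one change of each such coordinate, in order, gives a path from $S$ to $S'$ whose profiles form a subsequence of the original list. So the effective diameter is $m$, and only permutations are needed in (4). Part (ii) now follows from Theorem 2. Part (i) follows from Theorem 3, since an edge and a square with opposite terminals are series-parallel.

For (iii), we prove the two bounds separately and use whichever construction gives the larger one. Individuals with the regular profile $\delta_0$ have no effect on the output, so a construction for a smaller group extends to a larger one. In applying Lemma 7, write $g_e=(f_b-\kappa_ef_a)^+$ for $e=(a,b)$.

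*The bound $8/7$.* Take $m=3$. Give the pairs $(0,1)$, $(1,2)$, $(2,3)$, $(0,2)$, $(1,3)$ the values $(\kappa_e,c_e)=(1,1)$, $(1,0)$, $(1,2)$, $(2,0)$, $(2,0)$, respectively. Take
$$Y=\{(1,2,2,4),\ (\tfrac12,\tfrac32,1,3)\},\qquad\eta=1/80.$$
Pointwise,
$$f_3-f_0\le g_{01}+g_{12}+g_{23},\qquad f_3-2f_0\le g_{02}+g_{23},\qquad f_3-2f_0\le2g_{01}+g_{13}.$$
Hence
$$(f_3-f_0)^++\tfrac12(f_3-4f_0)^+=\max\{0,\ f_3-f_0,\ \tfrac32(f_3-2f_0)\}\le\sum_eg_e.$$
Integrating and applying (10) and (11) gives $(3+\frac12)/\gamma\le3+5\eta$. Thus $\gamma\ge8/7$.

*The logarithmic bound.* Take $m=2^{k+1}-1$. For $0\le j\le k$, divide $\{0,\dots,m\}$ into $2^j$ consecutive blocks of equal size, which we say have depth $j$. The set $E$ has three kinds of pairs.

- Each block of depth $k$ is a *leaf* $(2l,2l+1)$, with $(\kappa_e,c_e)=(1,1)$.
- Each block of depth $i<k$, with halves $[a,c-1]$ and $[c,b]$, has a *link* $(c-1,c)$, with values $(1,0)$.
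- The same block has two *bypasses* $(a,c)$ and $(c-1,b)$, with values $(1+4^{-i-1},0)$.

Let $Y=\{y^0,\dots,y^k\}$, where
$$y^j_a=4^j+\lfloor a/2^{k+1-j}\rfloor+\mathbf 1\{a\text{ is odd}\}.$$
The vector $y^j$ increases by 1 across a leaf and does not increase across a link. It is unchanged across a bypass of depth $i\ge j$. Across a bypass of depth $i<j$, it increases by $2^{j-i-1}\le4^{-i-1}4^j$. So Lemma 7 applies.

Put $L_j=1+2^{-j-1}$ and $h_j=2^{-j}(f_m-L_jf_0)^+$. Since $y^j_0=4^j$ and $y^j_m=4^j+2^j$, (11) gives
$$\int h_j\ge\frac1{2\gamma},\qquad0\le j\le k.\tag{12}$$

Let $g$ be the average of $g_e$ over the leaves, and let $g'$ be the sum of $g_e$ over all other pairs. Given a leaf in a block of depth $j$, there is a path from the first to the last point of the block that consists of this leaf and one bypass of each depth $j,\dots,k-1$. At each depth, the path bypasses the half that does not contain the leaf.

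Choose one leaf in each block of depth $j$, and join the resulting paths by links. This gives a path from $0$ to $m$ on which the product of the $\kappa_e$ is at most
$$\exp\Big(2^j\sum_{i\ge j}4^{-i-1}\Big)=\exp(2^{-j}/3)\le L_j.$$
Iterating $f_b\le\kappa_ef_a+g_e$ along the path, and averaging over the choices of leaves, gives $f_m\le L_j(f_0+2^jg+g')$. Therefore
$$h_j\le\tfrac32(g+g'),\qquad0\le j\le k.\tag{13}$$

We claim that $\sum_jh_j\le8\max_jh_j$ pointwise. Let $J$ be the least index with $h_J>0$. The claim is trivial if there is no such index or if $J=k$. Otherwise, $f_m-f_0>2^{-J-1}f_0$, so
$$h_{J+1}\ge2^{-J-2}(f_m-f_0),\qquad\text{while}\qquad\sum_jh_j\le2^{1-J}(f_m-f_0).$$
This proves the claim. Combining it with (10), (12) and (13) gives
$$\frac{k+1}{2\gamma}\le12\int(g+g')\le12(1+|E|\eta).$$
With $\eta=1/(24|E|)$, we get $\gamma\ge(k+1)/25$. $\square$

*Proof of Theorem 5.* The vertices are $0,\dots,3^k$, with $s=0$ and $t=3^k$. The blocks of depth $j$ are the intervals $[l3^{k-j},(l+1)3^{k-j}]$ for $0\le l<3^j$. Each block of depth $k$ is a leaf edge that requires $(0,d)$-DP. Each block $[x_0,x_3]$ of depth $i<k$, with trisection points $x_1<x_2$, has bypass edges $x_0x_2$ and $x_1x_3$ that require $(\log(1+9^{-i-1}),0)$-DP.

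*Lower bound for $\Delta$.* Fix $0\le j\le k$, and set $\phi(l3^{k-j})=l$. Extend $\phi$ through the blocks of depths $j,\dots,k-1$ by setting $\phi(x_2)=\phi(x_0)$ and $\phi(x_1)=\phi(x_3)$.

Then $\phi$ changes by 1 across each leaf and by 0 across each bypass of depth $i\ge j$. Across a bypass of depth $i<j$, it changes by $2\cdot3^{j-i-1}\le9^{-i-1}\cdot2\cdot9^j$. The vector $p=d(2\cdot9^j+\phi)$ has entries at most $1/2$, so $p\in\mathcal C$ by item (iii) of Appendix A. Hence
$$\Delta(1+x)\ge d(3^j-2x9^j)\ge d\,3^j/2\qquad\text{for }3^{-j}/12\le x\le3^{-j}/4.$$
Summing over these $k+1$ intervals gives $\int_1^{5/4}\Delta(K)\,dK\ge(k+1)d/12$.

For $b\ge a\ge0$, we have $(\sqrt b-\sqrt a)^2=\frac12\int_1^\infty(b-Ka)^+K^{-3/2}dK$. Also, $K^{-3/2}\ge2/3$ on $[1,5/4]$. A pair with profile $\Delta$ therefore has
$$H^2\ge\frac13\int_1^{5/4}\Delta(K)\,dK\ge\frac{(k+1)d}{36}.$$

*Upper bound for mechanisms.* Let $f_0,\dots,f_{3^k}$ be the densities of an admissible mechanism. Let $g$ be the average of $|f_{l+1}-f_l|$ over the leaves, so that $\int g\le2d$.

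Given a leaf in a block of depth $j$, the endpoints of the block are joined by a path that consists of this leaf and at most two bypasses of each depth $j,\dots,k-1$. This follows by induction, using $x_0\to x_1\to x_3$, or $x_0\to x_2\to x_1\to x_3$, or $x_0\to x_2\to x_3$, according to which third contains the leaf.

Concatenate such paths over the $3^j$ blocks of depth $j$. The bypasses used have total $\epsilon$ at most $2\cdot3^j\sum_{i\ge j}9^{-i-1}=3^{-j}/4$. Averaging over the choices of leaves gives $f_t\le\exp(3^{-j}/4)(f_s+3^jg)$ almost everywhere. The same holds with $s$ and $t$ exchanged.

Where $F=\max\{f_s,f_t\}$ is positive, put $r=|f_t-f_s|/F\in[0,1]$. The two inequalities imply
$$rF\le3^{-j}F/4+3^jg,\qquad0\le j\le k.$$
If $r\le3^{-k}$, then $r^2F\le9^{-k}F$. Otherwise, take the least $j\ge0$ with $3^{-j}\le r$. Then $3^j\le3/r$, and the display gives $r^2F\le4g$. Since $(\sqrt{f_t}-\sqrt{f_s})^2\le r^2F$,
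$$H^2(P_s,P_t)\le9^{-k}\int F+4\int g\le12d+8d=20d.\qquad\square$$
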